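\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
}
\numberwithin{equation}{section}
\newcommand{\ox}{\overline{x}}
\newcommand{\op}{\overline{p}}
\newcommand{\oy}{\overline{y}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\clm}{\operatorname{clm}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\subreg}{\operatorname{subreg}}
\newcommand{\hclm}{\widehat{\operatorname{clm}}}
\newcommand{\hlip}{\widehat{\operatorname{lip}}}
\begin{document}

\begin{center}
\textbf{A SHORT PROOF OF AN IMPLICIT MULTIFUNCTION THEOREM FOR CALMNESS AND
SUBREGULARITY. APPLICATIONS TO VARIATIONAL SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

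\bigskip

\noindent{\small\textbf{Abstract:} We give a short proof of the implicit
multifunction theorem of Apetrii, Durea and Strugariu, with the original
assumptions and constants. The openness assumption is used at a single radius,
the distance to the solution set, and one inequality then gives both calmness
and metric subregularity of the solution map. The proof uses only the
definitions. We also derive the three theorems of these authors on parametric
variational systems.}

\section{Introduction}

This note concerns the main theorem of Apetrii, Durea and Strugariu
\cite[Theorem 3.1]{ADS}, an at-point counterpart of an implicit multifunction
theorem from \cite{DS}. Consider the solution map $S$ of an inclusion
$0\in H(x,p)$. The theorem says that if $H$ is linearly pseudo-open in $x$ and
calm in $p$, then $S$ is calm, and that if the two assumptions are exchanged,
then $S$ is metrically subregular. It also gives two error bounds and estimates
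of the moduli.

The proof in \cite{ADS} truncates the values of $H$, selects almost nearest
points and passes to the limit, once for the error bound and once more for
calmness. Its second half depends on the equivalence between calmness of a map
and subregularity of its inverse, quoted from \cite[Section 3H]{DR}. The
shortest route that we can assemble from the literature has three steps. First,
one converts openness into an error bound by a limit over radii, as Cuong and
Kruger do in \cite[Proposition 1.5]{CK}; see also \cite[Section 1]{CFK}. Second,
one combines the error bound with calmness in the parameter, as Gfrerer and
Outrata do in \cite[Theorem 3.3]{GO} under a relaxed calmness condition. Third,
one applies the equivalence just mentioned.

Our proof needs neither the limit nor the equivalence. We take
$\rho:=d(x,S(\op))$, so that the open ball $B(x,\rho)$ contains no solution for
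the parameter $\op$. If $c$ is the openness modulus and $l$ is a calmness
constant, the two assumptions, read in contrapositive form, give
\[
B(x,\rho)\cap S(\op)=\emptyset\ \Longrightarrow\
B(0,c\rho)\cap H(x,\op)=\emptyset\ \Longrightarrow\
B(\op,c\rho/l)\cap S^{-1}(x)=\emptyset
\]
for $x$ near the reference point. The middle statement is the error bound. The
last one implies that $S$ is calm, and with $x$ and $p$ exchanged it is the
definition of subregularity of $S$. Contrapositive forms of calmness already
occur in \cite[Remarks 2.8 and 3.4]{ADS}, and the use of
$d(x,S(\op))\leq d(x,\ox)$ to stay inside a neighborhood is standard
(cf.\ \cite[Section 3H]{DR}). Our contribution is to run the whole proof at
this one radius.

The last part of the note derives \cite[Theorems 3.11, 3.15 and 3.16]{ADS}, on
variational systems, without quoting any auxiliary result. The methods of that
part are known, and their sources are indicated there. Results of \cite{ADS}
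are numbered as in the arXiv version.

\section{Preliminaries}

Throughout, $X$ and $P$ are metric spaces and $Y$ is a normed vector space. We
write $B(x,r)$ for an open ball, $D(x,r)$ for a closed ball, and $d(x,A)$ for
the distance to a set, with $d(x,\emptyset)=\infty$. Thus, for $r>0$,
\[
B(x,r)\cap A=\emptyset\quad\Longleftrightarrow\quad d(x,A)\geq r.
\]
A multifunction $F$ has graph $\Gr F$ and inverse
$F^{-1}(y):=\{x\mid y\in F(x)\}$. For $H:X\times P\rightrightarrows Y$ we put
$H_p:=H(\cdot,p)$ and $H_x:=H(x,\cdot)$.

The notions below are those of \cite{ADS}. Each of them persists when its
neighborhoods shrink, so we state it with balls of a common radius. In the next
two definitions $L>0$, $F$ acts between metric spaces, $\oy\in F(\ox)$ and
$\oy\in H(\ox,\op)$.

\subsection{Regularity around a point}

\begin{df}
(i) $F$ is metrically regular around $(\ox,\oy)$ with constant $L$ if, for some
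$r>0$,
\[
d(x,F^{-1}(y))\leq L\,d(y,F(x))\quad\text{for all }x\in B(\ox,r),\ y\in B(\oy,r).
\]

(ii) $H$ has the Aubin property in $x$ uniformly in $p$ around
$((\ox,\op),\oy)$ with constant $L$ if, for some $r>0$,
\[
d(y,H(u,p))\leq L\,d(x,u)
\]
for all $x,u\in B(\ox,r)$, $p\in B(\op,r)$ and $y\in H(x,p)\cap B(\oy,r)$.
\end{df}

The infima of these constants are the exact bounds $\reg F(\ox,\oy)$ and
$\hlip_xH((\ox,\op),\oy)$.

\subsection{Regularity at a point}

\begin{df}
(i) $F$ is linearly pseudo-open at $(\ox,\oy)$ with modulus $L$ if, for some
$r>0$, all $x\in B(\ox,r)$ and all $\rho\in(0,r)$,
\begin{equation}
F(x)\cap B(\oy,L\rho)\neq\emptyset\quad\Longrightarrow\quad
B(x,\rho)\cap F^{-1}(\oy)\neq\emptyset. \label{po}
\end{equation}

(ii) $F$ is calm at $(\ox,\oy)$ with constant $L$ if, for some $r>0$,
\[
d(y,F(\ox))\leq L\,d(x,\ox)\quad\text{for all }x\in B(\ox,r),\ y\in F(x)\cap B(\oy,r).
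\]

(iii) $F$ is metrically subregular at $(\ox,\oy)$ with constant $L$ if, for some
$r>0$,
\[
d(x,F^{-1}(\oy))\leq L\,d(\oy,F(x))\quad\text{for all }x\in B(\ox,r).
\]

(iv) $H$ is calm in $p$ uniformly in $x$ at $((\ox,\op),\oy)$ with constant $L$
if, for some $r>0$,
\[
d(y,H(x,\op))\leq L\,d(p,\op)
\]
for all $x\in B(\ox,r)$, $p\in B(\op,r)$ and $y\in H(x,p)\cap B(\oy,r)$.
Calmness in $x$ uniformly in $p$ is defined symmetrically.
\end{df}

The infima of the constants in (ii)--(iv) are written $\clm F(\ox,\oy)$,
$\subreg F(\ox,\oy)$, $\hclm_pH((\ox,\op),\oy)$ and $\hclm_xH((\ox,\op),\oy)$.

\section{Main results}

We proceed in two stages:
\begin{itemize}
\item we prove the implicit multifunction theorem for an arbitrary $H$;
\item we apply it when $H$ is the difference of two multifunctions.
\end{itemize}

\subsection{At-point regularity of the implicit map}

To $H:X\times P\rightrightarrows Y$ we associate the solution map
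\[
S:P\rightrightarrows X,\qquad S(p):=\{x\in X\mid 0\in H(x,p)\}.
\]
Then $S(\op)=H_{\op}^{-1}(0)$ and $S^{-1}(\ox)=H_{\ox}^{-1}(0)$. The following
is \cite[Theorem 3.1]{ADS}, except that there the two error bounds are asserted
only for some $\beta$ and some $\delta$.

\begin{thm}
\label{main}Let $0\in H(\ox,\op)$ and $c>0$.

(i) Suppose that $H_{\op}$ is linearly pseudo-open at $(\ox,0)$ with modulus
$c$. Then there is $\alpha>0$ such that
\begin{equation}
d(x,S(\op))\leq c^{-1}d(0,H(x,\op)\cap B(0,\beta))
\quad\text{for all }x\in B(\ox,\alpha),\ \beta>0. \label{eb1}
\end{equation}
If $H$ is also calm in $p$ uniformly in $x$ at $((\ox,\op),0)$, then $S$ is calm
at $(\op,\ox)$, with
\begin{equation}
\clm S(\op,\ox)\leq c^{-1}\,\hclm_pH((\ox,\op),0). \label{mod1}
\end{equation}

(ii) Suppose that $H_{\ox}$ is linearly pseudo-open at $(\op,0)$ with modulus
$c$. Then there is $\gamma>0$ such that
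\begin{equation}
d(p,S^{-1}(\ox))\leq c^{-1}d(0,H(\ox,p)\cap B(0,\delta))
\quad\text{for all }p\in B(\op,\gamma),\ \delta>0. \label{eb2}
\end{equation}
If $H$ is also calm in $x$ uniformly in $p$ at $((\ox,\op),0)$, then $S$ is
metrically subregular at $(\op,\ox)$, with
\begin{equation}
\subreg S(\op,\ox)\leq c^{-1}\,\hclm_xH((\ox,\op),0). \label{mod2}
\end{equation}
\end{thm}

\noindent\textbf{Proof.} (i) Let $\alpha$ be a radius for the pseudo-openness of
$H_{\op}$. For $x\in B(\ox,\alpha)$ put $\rho:=d(x,S(\op))\leq d(x,\ox)<\alpha$.
If $\rho>0$, then $B(x,\rho)$ misses $S(\op)$, so by (\ref{po}) the ball
$B(0,c\rho)$ misses $H(x,\op)$. Hence, whether or not $\rho>0$,
\begin{equation}
c\rho\leq d(0,H(x,\op)), \label{first}
\end{equation}
which implies (\ref{eb1}).

Let $H$ be calm in $p$ uniformly in $x$, with constant $l$ and radius $s$. Then
\begin{equation}
c\,d(x,S(\op))\leq l\,d(\op,S^{-1}(x))
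\quad\text{whenever }d(x,\ox)<\min\{\alpha,s,ls/c\}. \label{second}
\end{equation}
Otherwise some $p$ with $0\in H(x,p)$ would satisfy $l\,d(p,\op)<c\rho<ls$. So
$p\in B(\op,s)$, and calmness would give
$d(0,H(x,\op))\leq l\,d(p,\op)<c\rho$, contrary to (\ref{first}). Since
$d(\op,S^{-1}(x))\leq d(p,\op)$ for $x\in S(p)$, inequality (\ref{second}) shows
that $S$ is calm with constant $l/c$. This proves (\ref{mod1}).

(ii) Exchange $x$ and $p$, which replaces $S$ by $S^{-1}$. Then (\ref{eb1})
becomes (\ref{eb2}), and (\ref{second}) becomes
$c\,d(p,S^{-1}(\ox))\leq l\,d(\ox,S(p))$ for $p$ near $\op$. This is the
definition of metric subregularity of $S$ with constant $l/c$, and
(\ref{mod2}) follows.\hfill$\square$

\begin{rmk}
The proof uses no triangle inequality and no approximation parameter. It also
makes no use of the continuity of $\rho\mapsto c\rho$. If (\ref{po}) holds for
$H_{\op}$ with an arbitrary positive function $\varphi(\rho)$ in place of
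$L\rho$, the first paragraph gives $\varphi(d(x,S(\op)))\leq d(0,H(x,\op))$ for
all $x$ near $\ox$ with $d(x,S(\op))>0$.
\end{rmk}

The two bounds on the moduli cannot be lowered.

\begin{examp}
Take $X=P=Y=\mathbb{R}$, $\ox=\op=0$ and $c,l>0$. For $H(x,p):=\{cx-lp\}$ we
have $S(p)=\{lp/c\}$, and both sides of (\ref{mod1}) equal $l/c$. For
$H(x,p):=\{cp-lx\}$ we have $S(p)=\{cp/l\}$, and both sides of (\ref{mod2})
equal $l/c$.
\end{examp}

\subsection{Applications to variational systems}

From now on $\Phi:X\times P\rightrightarrows Y$, $\Psi:X\rightrightarrows Y$,
$\oy\in\Phi(\ox,\op)\cap\Psi(\ox)$ and
\[
H(x,p):=\Phi(x,p)-\Psi(x),\qquad
S(p)=\{x\mid\Phi(x,p)\cap\Psi(x)\neq\emptyset\}.
\]
The system $0\in F(x,p)+G(x)$ of \cite{ADS} is the case $\Phi=F$, $\Psi=-G$, and
the change of sign affects none of the exact bounds. Properties and bounds of
$\Phi$ are taken at $((\ox,\op),\oy)$, and those of $\Psi$ at $(\ox,\oy)$; we
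omit these points from the notation. We need a notion introduced in \cite{DS}
and studied further in \cite{NTT}.

\begin{df}
The pair $(\Phi,-\Psi)$ is locally sum-stable if to each $\eta>0$ there
corresponds $\delta\in(0,\eta)$ such that, for $x\in B(\ox,\delta)$ and
$p\in B(\op,\delta)$, every $w\in H(x,p)\cap B(0,\delta)$ has a decomposition
\begin{equation}
w=y-z,\qquad y\in\Phi(x,p)\cap B(\oy,\eta),\quad z\in\Psi(x)\cap B(\oy,\eta).
\label{dec}
\end{equation}
\end{df}

The first application is \cite[Theorem 3.11]{ADS}. We check the assumptions of
Theorem \ref{main} much as is done there.

\begin{thm}
Suppose that $(\Phi,-\Psi)$ is locally sum-stable, $\Phi$ is calm in $x$
uniformly in $p$, $\Psi$ is calm, and $\Phi_{\ox}$ is metrically regular around
$(\op,\oy)$. Then $S$ is metrically subregular at $(\op,\ox)$, with
\[
\subreg S(\op,\ox)\leq\reg\Phi_{\ox}(\op,\oy)\cdot[\hclm_x\Phi+\clm\Psi].
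\]
\end{thm}

\noindent\textbf{Proof.} Let $l,k$ be calmness constants for $\Phi,\Psi$, and
let $m$ be a regularity constant for $\Phi_{\ox}$, all with radius $\eta$. Take
the corresponding $\delta$, and let $x,p,w,y,z$ be as in (\ref{dec}). Then
\[
d(w,H(\ox,p))\leq d(y,\Phi(\ox,p))+d(z,\Psi(\ox))\leq(l+k)\,d(x,\ox),
\]
so $H$ is calm in $x$ uniformly in $p$ with constant $l+k$. When $x=\ox$ we have
$\Phi_{\ox}^{-1}(z)\subset S^{-1}(\ox)$, whence
\[
d(p,S^{-1}(\ox))\leq m\,d(z,\Phi(\ox,p))\leq m\Vert w\Vert.
\]
Thus $H_{\ox}$ is linearly pseudo-open at $(\op,0)$ with modulus $m^{-1}$. Apply
Theorem \ref{main} (ii) and take the infimum over $l,k,m$.\hfill$\square$

\bigskip

For the other two theorems, \cite{ADS} quotes an openness theorem from
\cite{DS}. A local coincidence estimate is enough. Estimates of this kind are
known from \cite{A,AAGDO,DF}, and the iteration below is the classical one of
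Lyusternik and Graves. We include it to keep the note self-contained.

\begin{lm}
\label{coin}Let $X$ and $Y$ be complete, and assume that:

(i) for some $r>0$, the sets $\Gr\Psi$ and $\Gr\Phi_p$, $p\in B(\op,r)$, have
closed intersections with $D(\ox,r)\times D(\oy,r)$;

(ii) $\Phi$ has the Aubin property in $x$ uniformly in $p$ with constant $l$;

(iii) $\Psi$ is metrically regular with constant $m$, and $lm<1$.

\noindent Put $\kappa:=(m^{-1}-l)^{-1}$. Then there is $\eta>0$ such that
$d(x,S(p))\leq\kappa\Vert y-z\Vert$ for all $x\in B(\ox,\eta)$,
$p\in B(\op,\eta)$, $y\in\Phi(x,p)\cap B(\oy,\eta)$ and
$z\in\Psi(x)\cap B(\oy,\eta)$.
\end{lm}

\noindent\textbf{Proof.} Shrink $r$ so that it also serves in (ii) and (iii).
Put $\theta:=lm$ and choose $\eta>0$ with $\eta+2\eta(1+m)/(1-\theta)<r$. Given
$x,p,y,z$, fix $t$ with $\Vert y-z\Vert<t<2\eta$. Starting from $x_0:=x$,
$y_0:=y$ and $y_{-1}:=z$, we construct points such that, for $n\geq0$,
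\[
y_n\in\Phi_p(x_n),\quad y_{n-1}\in\Psi(x_n),\quad
\Vert y_n-y_{n-1}\Vert<t\theta^n,\quad d(x_{n+1},x_n)<mt\theta^n.
\]
By the choice of $\eta$, these bounds keep each point constructed in $B(\ox,r)$
or $B(\oy,r)$, respectively. Given $x_n$ and $y_n$, assumption (iii) gives
\[
d(x_n,\Psi^{-1}(y_n))\leq m\Vert y_n-y_{n-1}\Vert<mt\theta^n,
\]
which provides $x_{n+1}$. Then (ii) gives
\[
d(y_n,\Phi_p(x_{n+1}))\leq l\,d(x_n,x_{n+1})<t\theta^{n+1},
\]
which provides $y_{n+1}$. Both sequences are Cauchy; call their limits $u$ and
$v$. Since $(x_n,y_n)\in\Gr\Phi_p$ and $(x_{n+1},y_n)\in\Gr\Psi$, assumption (i)
yields $v\in\Phi(u,p)\cap\Psi(u)$. So $u\in S(p)$ and
$d(x,u)\leq mt/(1-\theta)=\kappa t$. Let
$t\downarrow\Vert y-z\Vert$.\hfill$\square$

\bigskip

Constants $l,m$ as in the lemma exist exactly when
$\hlip_x\Phi\cdot\reg\Psi<1$, and they can then be taken arbitrarily close to
these two bounds. Hence the next statement contains
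\cite[Theorems 3.15 and 3.16]{ADS}.

\begin{thm}
In the setting of Lemma \ref{coin}, let $(\Phi,-\Psi)$ be locally sum-stable.
Then there is $\delta>0$ such that
\begin{equation}
d(x,S(p))\leq\kappa\,d(0,H(x,p)\cap B(0,\delta))
\quad\text{for all }x\in B(\ox,\delta),\ p\in B(\op,\delta). \label{rob}
\end{equation}
If $\Phi$ is also calm in $p$ uniformly in $x$, then $S$ is calm at
$(\op,\ox)$, with
\[
\clm S(\op,\ox)\leq
\frac{\reg\Psi\cdot\hclm_p\Phi}{1-\hlip_x\Phi\cdot\reg\Psi}.
\]
\end{thm}

\noindent\textbf{Proof.} Take $\eta$ from Lemma \ref{coin} and the corresponding
$\delta$. By (\ref{dec}) and the lemma, $d(x,S(p))\leq\kappa\Vert w\Vert$ for
every $w\in H(x,p)\cap B(0,\delta)$, which is (\ref{rob}). In particular,
$H_{\op}$ is linearly pseudo-open at $(\ox,0)$ with modulus $\kappa^{-1}$.

Now let $\Phi$ be calm in $p$ uniformly in $x$ with constant $k$. Decrease
$\eta$ so that it is a radius for this property, and choose $\delta$ again. For
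$w=y-z$ as in (\ref{dec}),
\[
d(w,H(x,\op))\leq d(y,\Phi(x,\op))\leq k\,d(p,\op).
\]
So $H$ is calm in $p$ uniformly in $x$ with constant $k$, and Theorem
\ref{main} (i) shows that $S$ is calm, with $\clm S(\op,\ox)\leq mk/(1-lm)$.
Take the infimum over $k,l,m$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{ADS} M. Apetrii, M. Durea, R. Strugariu, \textit{On subregularity
properties of set-valued mappings. Applications to solid vector optimization},
arXiv:1201.4962 (2012).

\bibitem{A} A. V. Arutyunov, \textit{Covering mappings in metric spaces and
fixed points}, Dokl. Math. 76 (2007), 665--668.

\bibitem{AAGDO} A. Arutyunov, E. Avakov, B. Gel'man, A. Dmitruk, V. Obukhovskii,
\textit{Locally covering maps in metric spaces and coincidence points},
J. Fixed Point Theory Appl. 5 (2009), 105--127.

\bibitem{CFK} R. Cibulka, M. Fabian, A. Y. Kruger, \textit{On semiregularity of
mappings}, J. Math. Anal. Appl. 473 (2019); arXiv:1711.04420.

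\bibitem{CK} N. D. Cuong, A. Y. Kruger, \textit{Uniform regularity of set-valued
mappings and stability of implicit multifunctions}, J. Nonsmooth Anal. Optim. 2
(2021), 6599; arXiv:2001.07609.

\bibitem{DF} A. L. Dontchev, H. Frankowska, \textit{Lyusternik--Graves theorem
and fixed points}, Proc. Amer. Math. Soc. 139 (2011), 521--534.

\bibitem{DR} A. L. Dontchev, R. T. Rockafellar, \textit{Implicit Functions and
Solution Mappings}, Springer, 2009.

\bibitem{DS} M. Durea, R. Strugariu, \textit{Openness stability and implicit
multifunction theorems. Applications to variational systems}, Nonlinear Anal. 75
(2012); arXiv:1102.0415.

\bibitem{GO} H. Gfrerer, J. V. Outrata, \textit{On Lipschitzian properties of
implicit multifunctions}, SIAM J. Optim. 26 (2016); arXiv:1611.08260.

\bibitem{NTT} H. V. Ngai, H. T. Nguyen, M. Th\'era, \textit{Metric regularity of
the sum of multifunctions and applications}, J. Optim. Theory Appl. 160 (2014);
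arXiv:1304.7892.

\end{thebibliography}

\end{document}
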